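# Kernel Canonical Analysis: a Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the limit theorem of Darolles, Florens and Gouriéroux for kernel estimators of nonlinear canonical correlations and variates. It compares the estimator with one explicit approximate eigenvector. The original statement contains a misprinted variance and allows bandwidths for which it is false. We correct the variance and prove the theorem for exactly those bandwidths for which it is true.

**Keywords:** Nonlinear Canonical Analysis, Kernel, Strong Mixing, Approximate Eigenvector.

**Classification JEL:** C14, C22.

## 1 Introduction

Estimating nonlinear canonical correlations from a kernel density estimator was proposed by [3, Darolles-Florens-Gouriéroux (1998)]. Their main result, Theorem 3.10, gives gaussian limits for the correlations at the parametric rate and for the variates at the rate of a kernel regression. Their argument combines uniform convergence of the density estimator, a consistency theorem for maximizers, a linearization of the kernel of $T^*T$ and an eigenfunction series. The remainders are not bounded. Our comments concern that version, which we have not compared with [4, Darolles-Florens-Gouriéroux (2004)]. Related results exist for sieves (see [7, Gobet-Hoffmann-Reiß (2004)], [2, Christensen (2017)]), Euler equations (see [6, Escanciano et al. (2021)]) and covariance operators (see [8, Holzmann-Wilk (2026)]).

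The proof below needs none of those four steps. We place the true variates in the Hilbert space where the estimated operator is self-adjoint. There they nearly solve the eigenvalue equation, and a single identity, (B.2), controls both the correlations and the variates. Arguing from such a residual is classical (see [10, Kato (1949)], [5, Davis-Kahan (1970)], and in statistics [7], [2]). We also borrow the Aubin-Nitsche duality device from numerical analysis, the use of Hilbert-Schmidt norms for consistency (see [1, Carrasco-Florens-Renault (2007)]), and the recovery of point values from the eigenvalue equation (see [3], [8]).

Section 2 fixes the framework and section 3 gives the limit theorem. It involves two bandwidth conditions which are missing from [3]. Section 4 shows that the theorem fails whenever either is violated. Its assertions about the variates require only the first condition, and we do not decide whether these assertions, taken alone, can hold without it.

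## 2 The Canonical Decomposition

Let $X,Y$ take values in $\mathcal X=[0,1]^d$, with joint density $f$ and marginal densities $p,q$, all extended by zero.

**Assumption H.1:** *The density $f$ is continuous and positive on $\mathcal X^2$, with bounded continuous second derivatives in the interior.*

The operators $Tu=E[u(X)\mid Y]$ and $T^*v=E[v(Y)\mid X]$ have the Lipschitz kernel $\kappa=f/(pq)$ with respect to the marginal laws, so they are compact. The canonical correlations $1=\lambda_0\ge\lambda_1\ge\dots$ are their singular values. The canonical variates are unit vectors with $T\varphi_j=\lambda_j\psi_j$ and $T^*\psi_j=\lambda_j\varphi_j$.

**Assumption H.2:** *The index $i\ge1$ satisfies $\lambda_{i-1}>\lambda_i>\lambda_{i+1}$.*

We drop this index and write $\lambda,\varphi,\psi$ and $\mu=\lambda^2$. On pairs $z=(u,v)\in L^2(p)\times L^2(q)$, define
$$\langle z,z'\rangle=\tfrac12\int uu'p+\tfrac12\int vv'q,\qquad Sz=(T^*v,Tu).$$
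The operator $S$ is self-adjoint, its nonzero eigenvalues are the nonzero $\pm\lambda_j$, and $w=(\varphi,\psi)$ is a unit eigenvector for the simple eigenvalue $\lambda$. The range of $S$ lies in the space $\mathcal L$ of Lipschitz pairs. Hence $w\in\mathcal L$, and
$$\mathcal L=\mathbf Rw+(\lambda-S)\mathcal L.\tag{2.1}$$
Indeed, if $\zeta\in\mathcal L$ is orthogonal to $w$, the Fredholm alternative solves $(\lambda-S)z=\zeta$, and $z=(Sz+\zeta)/\lambda$ is Lipschitz.

## 3 Statistical Inference

### 3.1 The estimators

**Assumption H.3:** *The sequence $Z_n=(X_n,Y_n)$ is strictly stationary with marginal density $f$. Its strong mixing coefficients $\alpha_j$ decrease geometrically. The densities of $(Z_1,Z_{1+j})$, $j\ge1$, exist and are uniformly bounded.*

**Assumption H.4:** *The kernels $K_1,K_2$ are bounded, symmetric, Lipschitz probability densities on $\mathbf R^d$, with finite second moments and $|t|^dK_j(t)\to0$ at infinity.*

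**Assumption H.5:** *The bandwidths satisfy $Nh_j^d\to\infty$ and $Nh_j^{d+4}\to0$, $j=1,2$.*

Assumptions H.1-H.5 follow from assumptions A.1-A.15 of [3], and are in force throughout. Put $k=h_1^{-d}K_1(\cdot/h_1)$, $l=h_2^{-d}K_2(\cdot/h_2)$ and $P_N\xi=N^{-1}\sum_{n\le N}\xi(Z_n)$. The estimators come from the canonical analysis of the density
$$\hat f(x,y)=P_N[k(x-X)\,l(y-Y)]$$
on $\mathbf R^{2d}$. The objects of section 2 computed from $\hat f$ carry a hat, and their inner product is $\langle\cdot,\cdot\rangle_N$. Point values are given by $\hat\varphi=\hat T^*\hat\psi/\hat\lambda$ and $\hat\psi=\hat T\hat\varphi/\hat\lambda$. Signs are fixed by $\varphi(x_0)>0$ and $\hat\varphi(x_0)\ge0$ at some interior point $x_0$.

We use the scales
$$h=\max(h_1,h_2),\qquad \rho=\big(N\min(h_1,h_2)^d\big)^{-1/2},\qquad\beta=N^{-1/2}+h^2 .$$
By H.5, $\rho\to0$ and $\beta=o(\rho)$. The two further conditions below are imposed only where stated.

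**Assumption H.6:** *$Nh_j^{2d}\to\infty$ for $j=1,2$, that is, $\rho^2=o(N^{-1/2})$.*

**Assumption H.7:** *$Nh_j^4\to0$ for $j=1,2$, that is, $h^2=o(N^{-1/2})$.*

For equal bandwidths, H.6 is the usual condition for consistency of $\hat f$, on which the argument of [3] already relies.

### 3.2 Properties of kernel averages

Recall that $|\mathrm{Cov}(F,G)|\le4\alpha_j\|F\|_\infty\|G\|_\infty$ when $F$ depends on dates up to $n$ and $G$ on dates from $n+j$ onwards (see [9, Ibragimov-Linnik (1971), theorem 17.2.1]).

**Lemma 3.1:** *For every bounded $\xi$, $\ \mathrm{Var}(P_N\xi)\le C\|\xi\|_\infty E|\xi|/N$.*

**Proof.** Since $f$ is bounded below, the density of $(Z_1,Z_{1+j})$ is at most $Cf\otimes f$. Thus, for $j\geq1$,
$$|\mathrm{Cov}(\xi(Z_1),\xi(Z_{1+j}))|\le C\min\{(E|\xi|)^2,\ \alpha_j\|\xi\|^2_\infty\}\le C\alpha_j^{1/2}\|\xi\|_\infty E|\xi|.\tag{3.1}$$
Sum over $j$ and add $E\xi^2\le\|\xi\|_\infty E|\xi|$. ■

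Let $U,V$ have densities $K_1,K_2$, with $U$, $V$ and $(X,Y)$ independent. Then $E\hat f$ is the density of $(\tilde X,\tilde Y)=(X+h_1U,Y+h_2V)$. We carry functions from $\mathcal X$ to $\mathbf R^d$ by conditioning:
$$\bar u(x)=E[u(X)\mid\tilde X=x],\qquad\bar v(y)=E[v(Y)\mid\tilde Y=y],\qquad\bar z=(\bar u,\bar v).$$
This choice avoids any computation of boundary bias.

**Lemma 3.2:** *Let $|b|\le A\le N$ and $E|b(X)|\le1$. For large $N$, the kernel regression $\hat b(y)=P_N[l(y-Y)b(X)]/\hat q(y)$ satisfies*
$$E\int(\hat b-\overline{Tb})^2\,\hat q\le\frac{CA}{Nh_2^d}.$$
*The constant depends only on the kernels, the constants in H.3, and the upper and lower bounds of $f$. The same holds with $X$ and $Y$ exchanged.*

**Proof.** See Appendix A.1. ■

The next lemma says that $z\mapsto\bar z$ nearly preserves inner products and nearly carries $S$ to $\hat S$. Write $\Delta z=\hat S\bar z-\overline{Sz}$.

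**Lemma 3.3:** *For fixed $z=(u,v)$ and $z'=(u',v')$ in $\mathcal L$:*

*i) $E\|\Delta z\|_N^2\le C\|z\|_\infty^2\rho^2+O(h^4)$, with $C$ as in lemma 3.2. In particular $\|\Delta z\|_N=O_P(\rho)$.*

*ii) Up to errors with mean $O(h^2)$ and variance $o(1/N)$,*
$$\langle\bar z,\bar z'\rangle_N=\tfrac12P_N[uu'+vv'],\qquad\langle\hat S\bar z,\bar z'\rangle_N=\tfrac12P_N[u'v+uv'].$$

*iii) $\langle\bar z,\bar z'\rangle_N=\langle z,z'\rangle+O_P(\beta)$ and $\langle\Delta z,\bar z'\rangle_N=O_P(\beta)$.*

**Proof.** See Appendix A.2. ■

### 3.3 Consistency

**Lemma 3.4:** *Under H.6, $\sup_j|\hat\lambda_j-\lambda_j|\to0$ in probability.*

**Proof.** See Appendix A.3. ■

No rate is needed, since this lemma serves only to provide a spectral gap.

### 3.4 Asymptotic distributions

Fix interior points $x,y$ of $\mathcal X$, and put $a_N=(Nh_1^d)^{-1/2}$,
$$g=2\varphi(X)\psi(Y)-\lambda\varphi^2(X)-\lambda\psi^2(Y),\qquad\xi_x=k(x-X)\,[\psi(Y)-\lambda\varphi(x)].$$

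**Theorem 3.1:** *Under H.1-H.6,*
$$\hat\lambda-\lambda=\tfrac12P_Ng+O_P(h^2)+o_P(N^{-1/2}),\qquad\hat\varphi(x)-\varphi(x)=\frac{P_N\xi_x}{\lambda p(x)}+o_P(a_N).$$

**Proof.** See Appendix B.1. ■

**Theorem 3.2:** *Under H.1-H.6:*

*i) if H.7 also holds,*
$$\sqrt N(\hat\mu-\mu)\xrightarrow d\mathcal N\Big(0,\ \mu\sum_{j\in\mathbf Z}\mathrm{Cov}\big(g(Z_n),g(Z_{n+j})\big)\Big);$$

*ii)*
$$\sqrt{Nh_1^d}\,\big(\hat\varphi(x)-\varphi(x)\big)\xrightarrow d\mathcal N\Big(0,\ \frac{\int K_1^2}{\mu\,p(x)}\,\mathrm{Var}[\psi(Y)\mid X=x]\Big);$$

*iii)*
$$\sqrt{Nh_2^d}\,\big(\hat\psi(y)-\psi(y)\big)\xrightarrow d\mathcal N\Big(0,\ \frac{\int K_2^2}{\mu\,q(y)}\,\mathrm{Var}[\varphi(X)\mid Y=y]\Big).$$

**Proof.** See Appendix B.2. ■

**Remark 3.1:** *These are the three conclusions of [3, theorem 3.10]. The variance printed there has $\varphi(X)\psi(Y)+\psi(X)\varphi(Y)$ in place of $2\varphi(X)\psi(Y)$. This is a misprint: the general formula for $\langle\hat A_{1,N},\varphi_j\rangle$ in their appendix C.2 gives our expression at $j=1$.*

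## 4 Necessity of the Bandwidth Conditions

**Theorem 4.1:** *Let the kernels and bandwidths satisfy H.4-H.5, and suppose that H.6 or H.7 fails. Then there is an i.i.d. model, satisfying all the assumptions of [3] on the data, in which $\sqrt N(\hat\mu_i-\mu_i)$ has no centered gaussian limit for at least one of $i=1,2$.*

**Proof.** See Appendix C. ■

Among the bandwidths allowed in [3], the three conclusions therefore hold for all admissible models if and only if H.6 and H.7 hold. This means $d=1$ and $N^{-1/2}\ll h_j\ll N^{-1/4}$. For example, $d=1$ and $h_1=h_2=N^{-2/9}$ is allowed in [3] but violates H.7. The conditions for parts ii) and iii) of theorem 3.2 can be met for $d\le3$.

## 5 Concluding Remarks

The limit theory rests on one variance inequality and on the self-adjointness of $\hat S$. The assumption of [3] on the joint densities of four observations is not used. The squared residual, of order $\rho^2$, pushes the first estimated correlation up, and smoothing pulls it down by an amount of order $h^2$. These two effects account for H.6 and H.7. The pointwise behaviour of the variates when H.6 fails is left open.

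## A Proofs of the Lemmas

### A.1 Proof of Lemma 3.2

Fix $y$ with $\tilde q=E\hat q(y)>0$, since other points contribute nothing. Put
$$s(y)=\sup_{t\in\mathcal X}l(y-t),\qquad\xi=l(y-Y)[b(X)-\overline{Tb}(y)].$$
Then $E\xi=0$, $\|\xi\|_\infty\le2As$, and $E|\xi|\le C\tilde q$ because $\kappa$ is bounded. The integrand is $J=(P_N\xi)^2/\hat q$. As $|P_N\xi|\le2A\hat q$, we have $J\le2AP_N|\xi|$, and so
$$J\le8(P_N\xi)^2/\tilde q+2A\,P_N|\xi|\,\mathbf 1\{\hat q<\tilde q/8\}.$$
By lemma 3.1, the first term has mean at most $CAs/N$.

For the second, given $n$, take the first or the last $\lceil N/4\rceil$ dates, chosen to lie at distance at least $N/5$ from $n$. If $\hat q<\tilde q/8$, the average of $l(y-Y)$ over these dates is below $\tilde q/2$. That event has probability at most $Cs/(N\tilde q)$, by lemma 3.1. The covariance inequality gives
$$E\big[|\xi(Z_n)|\mathbf 1\{\hat q<\tilde q/8\}\big]\le Cs/N+8As\,\alpha_{\lfloor N/5\rfloor}\le Cs/N .$$

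Thus $EJ\le CA\min(s/N,\tilde q)$. By H.4, $s(y)\le C\min\{h_2^{-d},\mathrm{dist}(y,\mathcal X)^{-d}\}$. Hence $\int_{|y|\le N}s\le C(h_2^{-d}+\log N)\le Ch_2^{-d}$, using H.5. Finally $\int_{|y|>N}\tilde q\le C/N^2$.

### A.2 Proof of Lemma 3.3

Let $\pi$ be the nearest point map onto $\mathcal X$. Conditional expectation is the best predictor, so
$$E[u(X)-\bar u(\tilde X)]^2\le E[u(X)-u(\pi\tilde X)]^2\le C\,\mathrm{Lip}(u)^2h^2.\tag{A.1}$$
Put $u^\circ=k*\bar u$ and $v^\circ=l*\bar v$, so that $u^\circ(X)=E[\bar u(\tilde X)\mid X]$. By orthogonality and (A.1),
$$
\begin{aligned}
E[(u-u^\circ)u'(X)]&=E[uu'(X)]-E[\bar u\bar u'(\tilde X)]\\
&=E\big[(u(X)-\bar u(\tilde X))(u'(X)-\bar u'(\tilde X))\big]=O(h^2).
\end{aligned}\tag{A.2}
$$
Taking $u'=\kappa(\cdot,y)$, and arguing symmetrically for $v$, we get
$$\|T(u^\circ-u)\|_\infty+\|T^*(v^\circ-v)\|_\infty=O(h^2).\tag{A.3}$$

*i)* The function $\hat T\bar u$ is the kernel regression of $b=u^\circ$, and $\overline{Tb}=\overline{Tu}+O(h^2)$ uniformly. Apply lemma 3.2 to $b/\|u\|_\infty$, and treat $\hat T^*\bar v$ in the same way.

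*ii)* We have $\int\bar u\bar u'\hat p=P_N[k*(\bar u\bar u')]$, likewise for $v,v'$, and $\iint\bar u\bar v\hat f=P_N[u^\circ v^\circ]$. The differences $k*(\bar u\bar u')-uu'$ and $u^\circ v^\circ-uv$ are bounded, and tend to zero in $L^1$ by (A.1). By lemma 3.1 their sample averages have variance $o(1/N)$. The first has mean $O(h^2)$ by (A.2). The second has mean $E[v^\circ T(u^\circ-u)]+E[uT^*(v^\circ-v)]=O(h^2)$ by (A.3).

*iii)* This follows from ii) and lemma 3.1, since $Sz\in\mathcal L$.

### A.3 Proof of Lemma 3.4

The $\lambda_j$ and $\hat\lambda_j$ are the singular values of the integral operators on $L^2(\mathbf R^d)$ with kernels $M=f/\sqrt{pq}$ and $\hat M=\hat f/\sqrt{\hat p\hat q}$, where $0/0=0$. By Weyl's inequality $|\hat\lambda_j-\lambda_j|\le\|\hat M-M\|$, it suffices to prove convergence in operator norm.

For $0<\delta\le\min f$, let $\hat M_\delta=\hat f/\sqrt{(\hat p\vee\delta)(\hat q\vee\delta)}$. Lemma 3.1 gives $E\|\hat f-E\hat f\|_2^2\le C/(Nh_1^dh_2^d)\to0$, and $E\hat f\to f$ in $L^2$. The marginals converge in the same way. The truncated reciprocal square root is bounded and Lipschitz, so
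$$\|\hat M_\delta-M\|\le C_\delta\big(\|\hat f-f\|_2+\|\hat p-p\|_2+\|\hat q-q\|_2\big)=o_P(1).$$

To remove the truncation, fix $t>0$. Divide $\mathcal X$ into equal cubes with side of order $h_1$ and diameter at most $th_1/(2\,\mathrm{Lip}K_1)$. By lemma 3.1 and a union bound, with probability $1-O(1/(Nh_1^{2d}))$ every cube contains at least half its expected number of observations.

On this event, suppose $K_1((x-X_n)/h_1)>t$. Every observation in the cube of $X_n$ then has kernel weight at least $t/2$ at $x$. Thus $\hat p(x)\ge\delta$ for a small enough $\delta=\delta(t)>0$. For $D=\{\hat p<\delta\}$ and every $n$, it follows that
$$\int_Dk(x-X_n)\,dx\le\eta(t):=\max_j\int K_j\mathbf 1\{K_j\le t\}.$$
By the Cauchy-Schwarz inequality,
$$\iint\mathbf 1_D(x)|u(x)v(y)|\hat f\le P_N\Big[\sqrt{\eta\,(k*u^2)(X)\,(l*v^2)(Y)}\Big]\le\Big(\eta\int u^2\hat p\int v^2\hat q\Big)^{1/2}.$$
The same argument applies to $D'=\{\hat q<\delta\}$. Since $0\le\hat M-\hat M_\delta\le(\mathbf 1_D(x)+\mathbf 1_{D'}(y))\hat M$ pointwise, $\|\hat M-\hat M_\delta\|\le2\sqrt{\eta(t)}$ with probability tending to one. Finally $\eta(t)\to0$ as $t\to0$.

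## B Asymptotic Properties

### B.1 Proof of Theorem 3.1

***i) The residual***

For now choose the sign of $\hat w=(\hat\varphi,\hat\psi)$ so that $c=\langle\bar w,\hat w\rangle_N\ge0$. Write $c\hat w=\bar w+e$. Then $e=(e_1,e_2)$ is orthogonal to $\hat w$, and
$$\Delta w=(\hat S-\lambda)\bar w=c(\hat\lambda-\lambda)\hat w+(\lambda-\hat S)e\tag{B.1}$$
is an orthogonal sum. By lemma 3.4, with probability tending to one, the spectrum of $\hat S$ on $\hat w^\perp$ is at least a fixed distance $\gamma>0$ from $\lambda$. Therefore
$$\|e\|_N\le\|\Delta w\|_N/\gamma=O_P(\rho),\qquad c^2=\|\bar w\|_N^2-\|e\|^2_N=1+O_P(\beta).$$

For $z\in\mathcal L$, self-adjointness gives $\langle c\hat w,(\hat\lambda-\hat S)\bar z\rangle_N=0$, that is,
$$(\hat\lambda-\lambda)\langle c\hat w,\bar z\rangle_N+\big\langle\bar w+e,\overline{(\lambda-S)z}\big\rangle_N=\langle\bar w,\Delta z\rangle_N+\langle e,\Delta z\rangle_N.\tag{B.2}$$
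The last term is $O_P(\rho^2)=o_P(N^{-1/2})$.

***ii) The correlation***

Taking $z=w$ in (B.2) yields
$$c^2(\hat\lambda-\lambda)=\langle\bar w,\Delta w\rangle_N+\langle e,\Delta w\rangle_N.\tag{B.3}$$
By lemma 3.3 ii), $\langle\bar w,\Delta w\rangle_N=\frac12P_Ng+O(h^2)+o_P(N^{-1/2})$. Since $Eg=0$, this proves the first expansion and shows that $\hat\lambda-\lambda=O_P(\beta)$.

***iii) The variates***

We first claim that
$$\langle e,\bar\zeta\rangle_N=O_P(\beta)\quad\text{for each }\zeta\in\mathcal L.\tag{B.4}$$
For $\zeta=(\lambda-S)z$, this follows from (B.2), lemma 3.3 iii) and $\langle w,\zeta\rangle=0$. For $\zeta=w$, the left side is $-\|e\|_N^2$. By (2.1) these cases suffice.

Now put $b=k(x-\cdot)$, whose kernel regression is $\hat b=\hat f(x,\cdot)/\hat q$. The equation $c\hat\lambda\hat\varphi=\hat T^*(\bar\psi+e_2)$ reads, at $x$,
$$\hat p(x)\big[c\hat\lambda\hat\varphi(x)-\lambda\varphi(x)\big]=P_N\xi_x+P_N\big[b(X)(\psi^\circ-\psi)(Y)\big]+\int\hat b\,e_2\,\hat q.\tag{B.5}$$
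Note that $\beta=o(a_N)$ by H.5. As $x$ is interior, the first order Taylor remainder of $f(x+t,y)$ is $O(|t|^2)$ for all $t\in\mathbf R^d$. The symmetry of $K_1$ then gives, uniformly in $y$,
$$Tb(y)=v_x(y)+O(h^2),\qquad\text{where }v_x=f(x,\cdot)/q\text{ is Lipschitz}.$$

Consider the three terms on the right of (B.5).

- The first has mean $E[Tb(Y)(\psi(Y)-\lambda\varphi(x))]=O(h^2)$, because $T^*\psi=\lambda\varphi$. It is $O_P(a_N)$ by lemma 3.1.
- The second has mean $O(h^2)$ by (A.3), and variance at most $Ca_N^2E|\psi^\circ-\psi|=o(a_N^2)$.
- In the third, replace $\hat b$ by $\bar v_x$. The result is $O_P(\beta)$, by (B.4) with $\zeta=(0,v_x)$. By lemma 3.2 with $A$ of order $h_1^{-d}$, and the Cauchy-Schwarz inequality, the replacement costs $O_P\big(\rho(a_Nh_2^{-d/2}+h^2)\big)$. This is $o_P(a_N)$ by H.6.

Since $\hat p(x)\to p(x)$ in probability and $c\hat\lambda=\lambda+O_P(\beta)$, the second expansion follows. At $x=x_0$ it shows that our choice of sign agrees with that of section 3.1, with probability tending to one.

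### B.2 Proof of Theorem 3.2

***i) The correlation***

A bounded, centered, stationary sequence with $\sum\alpha_j<\infty$ satisfies the central limit theorem, with variance the sum of its autocovariances (see [9, theorem 18.5.4]). Apply this to $g(Z_n)$. Under H.7, theorem 3.1 gives $\hat\mu-\mu=\lambda P_Ng+o_P(N^{-1/2})$, which proves i).

***ii) The variates***

By symmetry and theorem 3.1, it remains to prove the classical limit for a kernel average (compare [11, Robinson (1983)]). We use Bernstein's blocks. By dominated convergence,
$$h_1^d\,\mathrm{Var}\,\xi_x\to\sigma^2=p(x)\,\mathrm{Var}[\psi(Y)\mid X=x]\int K_1^2 .$$
By (3.1),
$$h_1^d\sum_{j\ge1}|\mathrm{Cov}(\xi_x(Z_1),\xi_x(Z_{1+j}))|\le C\sum_j\min(h_1^d,\alpha_j^{1/2})\to0.$$
So the variables $\theta_n=(\xi_x(Z_n)-E\xi_x)/(Na_N)$ satisfy $\mathrm{Var}\sum_{n\in I}\theta_n=(\sigma^2+o(1))|I|/N$, uniformly over sets of dates $I$. Also $|\theta_n|\le Ca_N=o(N^{-1/4})$ by H.6.

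Split the dates into alternating blocks of lengths $\lfloor N^{1/5}\rfloor$ and $\lfloor N^{1/10}\rfloor$. The short blocks and the leftover dates contribute variance $o(1)$. Treating the long block sums as independent changes the characteristic function of their total by at most $16N\alpha_{\lfloor N^{1/10}\rfloor}\to0$, by the covariance inequality. These sums are uniformly $o(1)$, so Lindeberg's theorem gives $\sum\theta_n\xrightarrow d\mathcal N(0,\sigma^2)$. As $E\xi_x=o(a_N)$, the same limit holds for $P_N\xi_x/a_N$.

## C Proof of Theorem 4.1

This appendix is not needed for theorem 3.2.

***i) The models***

For an integer $m\ge1$, list the nonconstant members of the orthonormal cosine basis of $L^2(\mathcal X)$ as $\chi_1,\chi_2,\dots$, starting with $\chi_1(x)=\sqrt2\cos(m\pi x_1)$. Let
$$f(x,y)=1+\sum_{j\ge1}\lambda_j\chi_j(x)\chi_j(y),\qquad\lambda_1=\tfrac14,\quad\tfrac18>\lambda_2>\lambda_3>\dots>0,$$
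where $\lambda_2,\lambda_3,\dots$ are so small that $f$ is $C^2$ and $\frac14\le f\le2$. With i.i.d. data, the assumptions of [3] on the model hold. The marginals are uniform and $\varphi_j=\psi_j=\chi_j$.

Suppose that centered gaussian limits exist for $i=1,2$ and every $m$, and take $i=1$. Then $\hat\lambda_1,\hat\lambda_2$ are consistent, which supplies the gap $\gamma=1/10$ without lemma 3.4. With $r=\Delta w$, we again have $\|e\|_N\le10\|r\|_N$ with probability tending to one, and $c\to1$. Put $B_N=E\langle\bar w,r\rangle_N=O(h^2)$. By (B.3) and lemma 3.3 ii),
$$L_N=G_N+\sqrt N\big(B_N+\langle e,r\rangle_N\big)+o_P(1).\tag{C.1}$$
Here $L_N=c^2\sqrt N(\hat\lambda-\lambda)$ and $G_N=\frac12\sqrt NP_Ng$ both have centered gaussian limits.

Pass to a subsequence, independent of $m$, along which $\sqrt N(h^2+\rho^2)$ is bounded away from zero and $h^2/\rho^2$ converges in $[0,\infty]$.

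***ii) The limit of $h^2/\rho^2$ is positive***

Let $d_1=E[\varphi(X)-\bar\varphi(\tilde X)]^2$, and define $d_2$ likewise from $\psi$. By (A.1)-(A.3), $E[\varphi^\circ\psi^\circ]=\lambda(1-d_1-d_2)+O(h^3)$. Also $E\bar\varphi^2(\tilde X)=1-d_1$ and $E\bar\psi^2(\tilde Y)=1-d_2$. Hence
$$B_N=-\tfrac\lambda2(d_1+d_2)+O(h^3).$$
Given $\tilde X=x$, the variable $U$ has density proportional to $K_1(t)\mathbf 1\{x-h_1t\in\mathcal X\}$. At interior points, dominated convergence gives
$$h_1^{-2}\,\mathrm{Var}[\varphi(X)\mid\tilde X=x]\to(\partial_1\varphi(x))^2\int t_1^2K_1(t)\,dt.$$
Fatou's lemma, applied to $d_1$ and $d_2$, shows that $B_N\le-c_0m^2h^2$ for large $N$, with $c_0>0$ independent of $m$.

On the other hand, $\langle e,r\rangle_N\le10\|r\|_N^2$. For large $N$ we have $E\|r\|_N^2\le Ch^2$ and $\mathrm{Var}\,G_N\le C$, with $C$ independent of $m$. Moreover $\sqrt Nh^2$ is bounded away from zero. For $m$ large, (C.1) and Markov's inequality give $\liminf P(L_N\le-1)\ge3/4$. This contradicts the centered gaussian limit.

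***iii) The limit of $h^2/\rho^2$ is zero***

Now $\sqrt N\rho^2$ is bounded away from zero. On the orthogonal complement of $\hat w$ and of the constant pair $\mathbf 1$, the spectrum of $\lambda-\hat S$ lies in $[0,2]$. Also $\langle e,\mathbf 1\rangle_N=-\langle\bar w,\mathbf 1\rangle_N=O_P(\beta)$. By (B.1),
$$\langle e,r\rangle_N=\langle e,(\lambda-\hat S)e\rangle_N\ge\tfrac12\|(\lambda-\hat S)e\|_N^2-O_P(\beta^2)=\tfrac12\|r\|^2_N-O_P(\beta^2).$$
Thus (C.1) gives
$$\frac{L_N-G_N}{\sqrt N\rho^2}\ge\frac{\|r\|_N^2}{2\rho^2}+o_P(1).$$
The left side is tight. Each of its limit laws has mean zero and, by this inequality, is carried by $[0,\infty)$. It therefore tends to zero in probability, and $\|r\|_N=o_P(\rho)$.

By symmetry we may assume $h_1\le h_2$ along a further subsequence, so that $\rho=a_N$. The first component of $r$ is $r_1=\hat T^*\bar\psi-\lambda\bar\varphi$. At interior points, $\bar\varphi(x)=\varphi(x)+O(h^2)$. The estimates of the first two terms of (B.5) do not use H.6, and give $\hat p(x)r_1(x)=P_N\xi_x+o_P(\rho)$. By Lindeberg's theorem for i.i.d. data, $r_1(x)/\rho$ has a nondegenerate gaussian limit. Fatou's lemma now yields
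$$0<\liminf E\int_{\mathcal X}\min(1,r_1^2\hat p/\rho^2)\le\liminf E\min(1,2\|r\|_N^2/\rho^2)=0,$$
a contradiction.
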